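\documentclass{article}
\usepackage{bm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Learning Curves of Mutual Learning among Linear Perceptrons
and the Cost of Learning in One Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{small}
{\bf Abstract--}
We determine how fast on-line mutual learning can approach the optimum ensemble. The model has $K$ linear students and isotropic $N$-dimensional inputs. Each input is shown to one pair of students, who move in proportion to the difference of their outputs. For students with orthogonal initial errors and $N\to\infty$, we find the smallest generalization error attainable at every time, over all sequences of pairs and step sizes. If these students are equally accurate and $\tau KN$ inputs are used, then as $K\to\infty$ the smallest error of a chosen student is $1+1/(e^{\tau}-1)$ times that of the optimum ensemble. If only one student moves on each input, with bounded nonnegative step sizes, the optimal factor is $1+1/\tau$. Negative step sizes can at most halve the term $1/\tau$. The gap between exponential and algebraic convergence persists for generic correlated students. The lower bounds hold at finite $N$ for schedules fixed in advance. As $N\to\infty$ they also hold for bounded adaptive step sizes that depend on the teacher, on the past, and nonlinearly on the current output difference.
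\end{small}

\section{Introduction}
Mutual learning, in which students are trained on one another's outputs, was analyzed by Metzler, Kinzel and Kanter \cite{MKK}. Hara and Okada \cite{HO} considered students who have first learned from a teacher, and found that their error can continue to fall after the teacher has left. Hara and Yamada \cite{HY} then showed that two linear students converge to their optimum ensemble if the ratio of their step sizes is chosen correctly. Later work treated many linear students with random or cyclic choice of partners \cite{HNMO}, and simulated nonlinear students \cite{SH}. An ensemble can also be integrated in one direction only. In the model of Miyoshi and Okada \cite{MO}, a student learns from fixed ensemble teachers, and a small step size gives accuracy at the price of speed. These studies analyze particular learning procedures. They do not say how well the best procedure can do with a given number of inputs, or whether it matters that the learning is mutual. An advantage of mutual over one-way training has been observed for deep networks, in a setting where labels are also used \cite{DML}.

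Related questions arise in distributed averaging. Pairwise averaging converges exponentially \cite{Boyd}. Updates made by only one partner generally fail to preserve the average \cite{Shi}, and Frasca and Hendrickx \cite{FH} bound the resulting error from above. For nodes that exchange bits, Su and El Gamal \cite{SE} give cut-set bounds and bounds for a class of weighted-sum protocols. Yang, Grover and Kar \cite{YGK} give bounds of water-filling type on a fixed tree, which become tight as the distortion vanishes. In our problem the partners and the weights may change arbitrarily from one input to the next, and we seek the optimum at every level of error.

In this paper we optimize the learning rule of \cite{HY} over all sequences of pairs and step sizes, for any number $K$ of students. Let $t$ be the number of inputs per dimension. When the initial errors are orthogonal, we obtain the optimal learning curve exactly in the thermodynamic limit, both for one chosen student and for a weighted mean over all students. For one student, the optimal procedure is to meet the others one at a time and use the Hara--Yamada ratio at each meeting. Nothing is gained by letting the others learn from each other first. For generic correlated students, the optimal excess over the ensemble error is of order $e^{-t/(K-1)}$.

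We then show that this speed requires both students to move on the same input. If only one moves, the excess error of the best initial student cannot be divided by more than $1+4t$, however the students take turns. For many equally accurate students with orthogonal errors, the comparison is sharp. To bring one student within a factor $1+\gamma$ of the optimum ensemble, the necessary and sufficient number of inputs is asymptotically
\[
KN\log(1+1/\gamma)\ \ \text{for mutual learning},\qquad
KN/\gamma\ \ \text{for one-way learning},
\]
where the second formula assumes bounded nonnegative step sizes. At $\gamma=0.01$ these are $4.6KN$ and $100KN$.

Section 2 defines the model. Section 3 proves the two inequalities on which the lower bounds rest. The first compares mutual learning with an electrical network, and the second bounds the noise generated by one-way learning. Section 4 derives the optimal learning curves from them. The appendix extends the lower bounds to adaptive rules.

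\section{Formulation of mutual learning with many students}
The latent teacher and the $K\ge2$ students are linear perceptrons with weight vectors $\bm B,\bm J^1,\dots,\bm J^K\in\mathbb R^N$. The inputs $\bm x(0),\bm x(1),\dots$ are independent and uniform on the unit sphere, and $\av{\cdots}$ denotes the average over them. Student $k$ has output $u_k=\bm J^k\cdot\bm x$. Our order parameter is the $K\times K$ error matrix
\begin{equation}
G_{kl}=\frac1N(\bm J^k-\bm B)\cdot(\bm J^l-\bm B).
\end{equation}
The generalization error of student $k$ is $\epsilon_g^k=G_{kk}/2$. We drop the factor $1/2$ and call $G_{kk}$ the error. The teacher and the initial students are given, and the initial matrix $G_0$ is assumed to be positive definite. The thermodynamic limit $N\to\infty$ is taken with $K$ and $G_0$ fixed.

We write $e_k$ for the unit vectors of $\mathbb R^K$, $\one$ for their sum, and $z_+=\max(z,0)$. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite. If $\one^Ta=1$, the ensemble $\sum_ka_k\bm J^k(0)$ has error $\|a\|^2:=a^TG_0a$. With
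\begin{equation}
P=\one^TG_0^{-1}\one,\qquad C=G_0^{-1}\one/P,
\end{equation}
we have $\|a\|^2=1/P+\|a-C\|^2$. The optimum ensemble is therefore $\bm J^E=\sum_kC_k\bm J^k(0)$, and its error is $1/P$.

At each iteration an ordered pair $k\ne l$ and real step sizes $\eta,\eta'$ are selected. The pair is updated by
\begin{equation}
\bm J^k\leftarrow\bm J^k+\eta\,(u_l-u_k)\,\bm x,\qquad
\bm J^l\leftarrow\bm J^l+\eta'(u_k-u_l)\,\bm x,
\label{rule}
\end{equation}
and the other students stay where they are. The time after $m$ iterations is defined as
\begin{equation}
t=m/(N-1).
\end{equation}
This agrees with the usual $m/N$ in the thermodynamic limit, and makes our lower bounds valid at finite $N$.

A {\it schedule} is a sequence of choices $(k,l,\eta,\eta')$ fixed before the inputs are drawn. It may depend on $m$, on the initial students and, like the optimum ratio of \cite{HY}, on the teacher. We sometimes draw a schedule at random, in which case some realization does at least as well as the average. In an {\it adaptive rule}, the choices may also depend on the entire past, and $\eta,\eta'$ may in addition be arbitrary measurable functions of the current difference $u_k-u_l$. For adaptive rules we assume $|\eta|,|\eta'|\le\Lambda$, with $\Lambda$ independent of $N$. Learning is {\it one-way} if $\eta'=0$ at every iteration. The student who moves may still change from one iteration to the next.

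We say that the students have {\it orthogonal errors} if
\begin{equation}
G_0=\diag(1/p_1,\dots,1/p_K).
\label{orth}
\end{equation}
We then call $p_k$ the precision of student $k$, and we have $P=\sum_kp_k$ and $C_k=p_k/P$. The numerical example of \cite{HY} is of this form, with $G_0=\diag(0.8,1.6)$.

\section{Theory}
We first derive the exact dynamics of $\av G$ under a schedule. From it we obtain one inequality for all schedules and another for one-way schedules.

Let $Z$ be the $N\times K$ matrix with columns $\bm J^i-\bm B$, and set
\[
\xi=Z^T\bm x,\quad d=e_k-e_l,\quad \delta=d^T\xi=u_k-u_l,\quad g=\eta e_k-\eta'e_l,\quad W=I-gd^T.
\]
Equation (\ref{rule}) reads $Z\leftarrow Z-\delta\,\bm xg^T$. Since $|\bm x|=1$,
\begin{equation}
G\leftarrow G+\frac1N\bigl(-\delta\,\xi g^T-\delta\,g\xi^T+\delta^2gg^T\bigr).
\label{step}
\end{equation}
The average of $\xi\xi^T$ over the current input is $G$. Hence, under a schedule,
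\begin{equation}
\av{G(j+1)}=F\bigl(\av{G(j)}\bigr),\qquad
F(X)=\Bigl(1-\frac1N\Bigr)X+\frac1NWXW^T,
\label{rec}
\end{equation}
where $W$ is that of iteration $j$. The map $F$ is linear and preserves the order $\succeq$. For piecewise continuous $W(t)$, Eq.~(\ref{rec}) is an Euler scheme, and its limit as $N\to\infty$ is
\begin{equation}
\frac{d\av G}{dt}=W\av GW^T-\av G.
\label{ode}
\end{equation}

Because $W\one=\one$, adding $b\one\one^T$ to $G_0$ adds $b$ to every mean error, including that of the optimum ensemble. Results for orthogonal errors therefore extend, by this shift, to any students whose off-diagonal entries of $G_0$ all equal some $b$ smaller than the diagonal entries. This includes homogeneous students, who have equal lengths and equal overlaps.

Averaging Eq.~(\ref{rule}) shows that $\av{\bm J^i(j)}=\sum_na^i_n(j)\bm J^n(0)$, with $a^i(0)=e_i$ and $\one^Ta^i(j)=1$. For student 1 at the final time, write $a=a^1(m)$ and $\sigma^2=\av{|\bm J^1-\av{\bm J^1}|^2}/N$. Then
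\begin{equation}
\av{G_{11}}=\|a\|^2+\sigma^2,\qquad
\av{G_{11}}-\frac1P=\|a-C\|^2+\sigma^2=\frac{\av{|\bm J^1-\bm J^E|^2}}N .
\label{bv}
\end{equation}
We call the second quantity the excess error.

\subsection{Comparison with an electrical network}
We eliminate the step sizes by completing a square, as is done for the Riccati equation of Kalman filtering with intermittent observations \cite{Sinopoli}. For positive definite $H$ and $D=d^THd$,
\[
F(H)=R(H)+\frac DN\Bigl(g-\frac{Hd}D\Bigr)\Bigl(g-\frac{Hd}D\Bigr)^T,
\qquad R(H):=H-\frac{Hdd^TH}{ND}.
\]
Define $H(0)=G_0$ and $H(j+1)=R(H(j))$, using the pair of iteration $j$. If $\av{G(j)}\succeq H(j)$, then $\av{G(j+1)}\succeq F(H(j))\succeq H(j+1)$. Thus $\av G\succeq H$ at all times.

The Sherman--Morrison formula and the matrix determinant lemma give
\[
R(H)^{-1}=H^{-1}+\frac{dd^T}{(N-1)D},\qquad
\det R(H)^{-1}=\frac N{N-1}\det H^{-1}.
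\]
Each iteration therefore adds to $H^{-1}$ a positive conductance between $k$ and $l$. It also multiplies the determinant by a factor that does not depend on the pair. Since $(N/(N-1))^m\le e^t$, we have proved the following.

\begin{lemma}\label{net}
For every schedule of duration $t$ there is a graph Laplacian
$L=\sum_{k<l}\lambda_{kl}(e_k-e_l)(e_k-e_l)^T$, with $\lambda_{kl}\ge0$, such that
\begin{equation}
\av G\succeq H=(G_0^{-1}+L)^{-1},\qquad \det(I+G_0L)\le e^t .
\end{equation}
\end{lemma}

The proof did not use the form of $g$. The lemma thus holds even if all $K$ students hear the difference $u_k-u_l$ and move in response to it.

\subsection{Noise generated by one-way learning}
We now consider a one-way schedule and bound $\sigma$ from below. At iteration $j$, let student $k$ learn from student $l$, and put $h=\eta/N$. The quantities $k,l,h$ depend on $j$. The only mean that changes is
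\[
a^k(j+1)=(1-h)a^k(j)+ha^l(j).
\]
Define deterministic weights backward in time by $\mu(m)=e_1$ and
\[
\mu_k(j)=(1-h)\mu_k(j+1),\qquad \mu_l(j)=\mu_l(j+1)+h\mu_k(j+1),
\]
with the other entries unchanged. Then $\sum_i\mu_i(j)a^i(j)$ does not depend on $j$, so $\mu(0)=a$. The vector $\bm X_j=\sum_i\mu_i(j)\bm J^i(j)$ satisfies
\[
\bm X_{j+1}-\bm X_j=h\mu_k(j+1)\,(N\bm x\bm x^T-I)\bigl(\bm J^l(j)-\bm J^k(j)\bigr).
\]
It is a martingale that starts at $\av{\bm J^1(m)}$ and ends at $\bm J^1(m)$. For a fixed vector $\bm v$ we have $\av{|(N\bm x\bm x^T-I)\bm v|^2}=(N-1)|\bm v|^2$. Orthogonality of the increments and Jensen's inequality now give
\begin{equation}
\sigma^2\ge(N-1)\sum_{j<m}c_j^2,\qquad
c_j=|h\mu_k(j+1)|\,\|a^l(j)-a^k(j)\|.
\label{noise}
\end{equation}

To bound the $c_j$ from below, take a function $\Phi$ and a constant $\kappa$ such that
\begin{equation}
\bigl|(1-h)\Phi(y)+h\Phi(z)-\Phi((1-h)y+hz)\bigr|\le\kappa|h|\,\|z-y\|
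\label{test}
\end{equation}
at every iteration, with $y=a^k(j)$ and $z=a^l(j)$. Let $V_j=\sum_i\mu_i(j)\Phi(a^i(j))$. The difference $V_j-V_{j+1}$ is $\mu_k(j+1)$ times the expression inside the absolute value on the left of (\ref{test}). Hence $|V_0-V_m|\le\kappa\sum_jc_j$. By (\ref{noise}) and the Cauchy--Schwarz inequality, $\sum_jc_j\le\sqrt t\,\sigma$. This proves the second inequality.

\begin{lemma}\label{oneway}
For every one-way schedule of duration $t$ and every $\Phi,\kappa$ satisfying (\ref{test}),
\begin{equation}
\Bigl|\sum_na_n\Phi(e_n)-\Phi(a)\Bigr|\le\kappa\sqrt t\,\sigma .
\end{equation}
\end{lemma}

\section{Results}
We apply Lemma \ref{net} to one student, to all students, and to correlated students, each time with a matching schedule. We then apply Lemma \ref{oneway} to one-way learning.

\subsection{Optimal learning curve of one student}
Assume orthogonal errors, and let student 1 be the one whose final error is to be minimized. For $0<\theta\le\max_{k\ge2}p_k$, put
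\begin{equation}
y_k(\theta)=\min\Bigl(1,\frac\theta{p_k}\Bigr),\quad
\rho(\theta)=P-\sum_{k\ge2}p_ky_k(\theta),\quad
t(\theta)=\log\frac{\rho(\theta)}{p_1}+\sum_{k\ge2}\log\frac1{y_k(\theta)}.
\label{curve}
\end{equation}
As $\theta$ decreases, $\rho(\theta)$ increases from $p_1$ toward $P$, and $t(\theta)$ increases from $0$ to $\infty$. Both do so continuously and strictly. Eliminating $\theta$ defines an increasing function $\rho^*(t)$. We show that $1/\rho^*(t)$ is the optimal error.

For the lower bound, take $H$ from Lemma \ref{net}, and set $A=H^{-1}$ and $\rho=1/H_{11}$. Let $M$ be the submatrix of $A$ on the indices $2,\dots,K$, and let $p'=(p_2,\dots,p_K)^T$. Since $L\one=0$, the row sums of $A$ are the $p_k$. Therefore
\[
A=\begin{pmatrix}p_1+\one^Tw&-w^T\\-w&M\end{pmatrix},\qquad w=M\one-p'.
\]
Taking the Schur complement gives $\det A=\rho\det M$ and
\[
\rho=p_1+\one^Tw-w^TM^{-1}w=P-p'^TM^{-1}p'.
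\]
In particular $\rho<P$, while $\rho\ge p_1$ because $H\preceq G_0$. So $\rho=\rho(\theta)$ for a unique $\theta$.

The matrix $M$ is positive definite with nonpositive off-diagonal entries. For large $c$, the series $M^{-1}=c^{-1}\sum_{n\ge0}(I-M/c)^n$ converges and has nonnegative terms, so every entry of $M^{-1}$ is nonnegative. This is the step that uses the pairwise form of the interaction. Put $z_k=p_k(M^{-1})_{kk}$, which lies in $(0,1]$ because $M\succeq\diag(p')$. Dropping the off-diagonal entries of $M^{-1}$, we get
\begin{equation}
\sum_{k\ge2}p_kz_k\le p'^TM^{-1}p'=P-\rho=\sum_{k\ge2}p_ky_k(\theta).
\label{budget}
\end{equation}
Hadamard's inequality $\det M^{-1}\le\prod_k(M^{-1})_{kk}$ gives
\begin{equation}
e^t\ge\frac{\det A}{p_1\cdots p_K}\ge\frac\rho{p_1}\prod_{k\ge2}\frac1{z_k}.
\label{had}
\end{equation}
The function $\log(1/z)+p_kz/\theta$ on $(0,1]$ is smallest at $z=y_k(\theta)$. Summing over $k$ and using (\ref{budget}), we find $\sum\log(1/z_k)\ge\sum\log(1/y_k(\theta))$. Then (\ref{had}) gives $t\ge t(\theta)$, that is, $\rho\le\rho^*(t)$. Hence $\av{G_{11}}\ge1/\rho^*(t)$.

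To attain the bound, choose $\theta$ with $t(\theta)=t$, and write $y_k=y_k(\theta)$. Set $\rho_1=p_1$ and $\rho_k=\rho_{k-1}+p_k(1-y_k)$. For $k=2,\dots,K$ in turn, train the pair $(1,k)$ for a time $s_k$, where
\begin{equation}
\eta=\frac{p_k}{\rho_{k-1}+p_k},\qquad
\eta'=\frac{\rho_{k-1}}{\rho_{k-1}+p_k},\qquad
s_k=\log\frac{\rho_k}{\rho_{k-1}y_k}.
\label{star}
\end{equation}
We follow Eq.~(\ref{ode}). The off-diagonal entries of $\av G$ that involve a student not yet used remain zero. By induction, stage $k$ starts with the block $\diag(1/\rho_{k-1},1/p_k)$ for the pair. On this block $W=\one(\eta',\eta)$ is idempotent, and $W\av GW^T=\one\one^T/(\rho_{k-1}+p_k)$ throughout the stage. The stage therefore ends with
\[
\av{G_{11}}=\frac1{\rho_{k-1}+p_k}\Bigl(1+\frac{p_k}{\rho_{k-1}}e^{-s_k}\Bigr)
=\frac{\rho_k+p_ky_k}{(\rho_{k-1}+p_k)\rho_k}=\frac1{\rho_k},
\]
which completes the induction. Finally, $\rho_K=\rho(\theta)$ and $\sum_ks_k=t(\theta)$.

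\begin{theorem}\label{thone}
For students with orthogonal errors, every schedule of duration $t$ satisfies $\av{G_{11}}\ge1/\rho^*(t)$, where $\rho^*$ is defined by (\ref{curve}). The schedule (\ref{star}) attains this bound as $N\to\infty$. When $G_0=I$, $\rho^*$ is the solution in $[1,K)$ of
\begin{equation}
t=\log\rho^*+(K-1)\log\frac{K-1}{K-\rho^*}.
\label{equal}
\end{equation}
\end{theorem}

In (\ref{star}), $\eta'/\eta$ is the ratio of Hara and Yamada for the two students who meet, and $\eta+\eta'=1$. Students with precision at most $\theta$ are never consulted. For the example of \cite{HY}, the constant step sizes $1/3$ and $2/3$ give $\epsilon_g^1=(4+2e^{-t})/15$, and no schedule does better at any time.

With $t$ read as twice the sum rate, (\ref{curve}) has the same form as the reverse water-filling solution of the quadratic Gaussian CEO problem \cite{Oohama,PTR}. The converse for that problem assumes encoders that send bits and cannot communicate with each other, so it does not apply to our students.

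\subsection{Optimal learning curve of all students}
We keep the assumption of orthogonal errors and minimize the weighted mean $\sum_kC_k\av{G_{kk}}$. By Lemma \ref{net},
\[
\sum_kp_k\av{G_{kk}}\ge\tr\,(I+G_0^{1/2}LG_0^{1/2})^{-1}.
\]
The matrix inside the trace has an eigenvalue 1, since $L\one=0$. The product of its other eigenvalues is at least $e^{-t}$. By the inequality of arithmetic and geometric means, the trace is at least $1+(K-1)e^{-t/(K-1)}$.

A weighted form of randomized gossip \cite{Boyd} attains this value. At each iteration, choose the pair $k<l$ with probability $(p_k+p_l)/((K-1)P)$, and take $\eta=p_l/(p_k+p_l)$ and $\eta'=1-\eta$. The sum $\sum_kp_k\bm J^k$ is conserved, so
\[
\sum_kp_kG_{kk}=1+U,\qquad
U=\frac1N\sum_kp_k|\bm J^k-\bm J^E|^2=\frac1{NP}\sum_{k<l}p_kp_l|\bm J^k-\bm J^l|^2 .
\]
An iteration replaces the components of $\bm J^k$ and $\bm J^l$ along $\bm x$ by their weighted mean. This lowers $U$ by $p_kp_l\delta^2/(N(p_k+p_l))$, whose average over the input and the pair is $U/(N(K-1))$. Initially $U=K-1$, so $\av U\to(K-1)e^{-t/(K-1)}$.

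\begin{theorem}\label{thall}
For students with orthogonal errors, every schedule of duration $t$ satisfies
\begin{equation}
\sum_kC_k\av{G_{kk}}\ge\frac1P\Bigl(1+(K-1)e^{-t/(K-1)}\Bigr),
\end{equation}
and the bound is attained as $N\to\infty$.
\end{theorem}

Bringing this mean within a factor $1+\gamma$ of the ensemble thus takes time $(K-1)\log((K-1)/\gamma)$. For equal precisions and fixed $\gamma$, this exceeds the time needed for one student by a factor of order $\log K$.

\subsection{Optimal rate for correlated students}
Let $G_0$ now be any positive definite matrix such that
\begin{equation}
\sum_{k\in S}C_k\ne0\quad\text{for every nonempty }S\subset\{1,\dots,K\}.
\label{generic}
\end{equation}
This holds for almost every $G_0$, and whenever all the optimum weights are positive. In this subsection $c,c',\dots$ are positive constants that depend only on $G_0$.

In Lemma \ref{net} we have $H^{-1}\one=PC$, so $HC=\one/P$. By the Cauchy--Schwarz inequality, for every $v\ne0$,
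\begin{equation}
\av{G_{11}}-\frac1P\ge H_{11}-\frac1P=(e_1-C)^TH(e_1-C)\ge\frac{\bigl(v^T(e_1-C)\bigr)^2}{v^T(G_0^{-1}+L)v}.
\label{cut}
\end{equation}
Let $\lambda\ge0$ be the largest number such that the pairs with $\lambda_{kl}\ge\lambda$ form a connected graph on all the students. Then $L$ dominates $\lambda$ times the Laplacian of a spanning tree. There are finitely many such Laplacians, each of rank $K-1$, so $e^t\ge(1+c\lambda)^{K-1}$.

By the maximality of $\lambda$, there is a nonempty set $S\not\ni1$ such that every conductance between $S$ and its complement is at most $\lambda$. Take $v$ to be the indicator vector of $S$. The numerator in (\ref{cut}) is at least $c'$ by (\ref{generic}). The denominator is at most $v^TG_0^{-1}v+K^2\lambda\le c''e^{t/(K-1)}$. This gives a lower bound of order $e^{-t/(K-1)}$.

For the upper bound, let $\Gamma_k=C_1+\dots+C_k$, which is nonzero by (\ref{generic}). For $k=2,\dots,K$ in turn, train the pair $(1,k)$ for a time $t/(K-1)$, with $\eta=C_k/\Gamma_k$ and $\eta'=\Gamma_{k-1}/\Gamma_k$. Stage $k$ conserves $\Gamma_{k-1}\bm J^1+C_k\bm J^k$. Each of its iterations multiplies $\bm J^1-\bm J^k$ by $I-\bm x\bm x^T$, and hence multiplies the mean square of this difference by $1-1/N$. Let $\bm\Delta_k$ be the difference at the end of stage $k$. At that moment,
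\[
\Gamma_k\bm J^1=\sum_{i=1}^kC_i\bm J^i(0)+\sum_{i=2}^kC_i\bm\Delta_i .
\]
By induction, the difference at the start of each stage has mean square at most $cN$. Hence $\av{|\bm\Delta_k|^2}/N\le ce^{-t/(K-1)}$ as $N\to\infty$. After the last stage $\bm J^1-\bm J^E=\sum_iC_i\bm\Delta_i$, and Eq.~(\ref{bv}) gives the matching bound.

\begin{theorem}\label{thcorr}
Under (\ref{generic}) there are $c_1,c_2>0$, depending only on $G_0$, with the following properties. Every schedule of duration $t$ leaves student 1 with excess error at least $c_1e^{-t/(K-1)}$. As $N\to\infty$, some schedule leaves at most $c_2e^{-t/(K-1)}$.
\end{theorem}

\subsection{Comparison of mutual and one-way learning}
We apply Lemma \ref{oneway} with two choices of $\Phi$. The expression to be bounded in (\ref{test}) can be written as
\begin{equation}
h\bigl[\Phi(z)-\Phi(y)\bigr]-\bigl[\Phi(y+h(z-y))-\Phi(y)\bigr].
\label{split}
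\end{equation}

First let $G_0$ be arbitrary, and let $\Phi(y)=\min_n\|y-e_n\|$ be the distance to the nearest initial student. This function is 1-Lipschitz, so (\ref{test}) holds with $\kappa=2$ for every real $h$. Since $\Phi(e_n)=0$, Lemma \ref{oneway} gives $\Phi(a)\le2\sqrt t\,\sigma$. Therefore
\[
\Phi(C)\le\|a-C\|+2\sqrt t\,\sigma\le\sqrt{1+4t}\,\sqrt{\|a-C\|^2+\sigma^2}.
\]
Here $\Phi(C)^2$ is the excess error of the best initial student. By (\ref{bv}), the quantity under the last root is the final excess error. This proves (\ref{gen}) below.

Next let $G_0=I$, and let $\Phi(y)$ be the Euclidean norm of the positive part of $y$. Equivalently, $\Phi(y)=\max_{v\in\mathcal V}v^Ty$, where $\mathcal V$ is the set of nonnegative vectors of norm at most 1. The difference $\Phi(z)-\Phi(y)$ lies between the values of $v^T(z-y)$ at the maximizers for $y$ and for $z$. As $\mathcal V$ is convex, it equals $v^T(z-y)$ for some $v\in\mathcal V$. Hence (\ref{split}) equals $h(v-v')^T(z-y)$ with $v,v'\in\mathcal V$. The diameter of $\mathcal V$ is $\sqrt2$, so $\kappa=\sqrt2$ is admissible for every real $h$.

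If all step sizes lie in $[0,N]$, the constant improves. In that case every $a^i(j)$ is a probability vector, and $\Phi$ is the Euclidean norm on such vectors. By convexity, (\ref{split}) is nonnegative, and $\|y+h(z-y)\|\ge\|y\|+h\,y^T(z-y)/\|y\|$. If $\phi\in[0,\pi/2]$ is the angle between $y$ and $z$, then (\ref{split}) is at most
\[
h\|z\|(1-\cos\phi)\le h\|z\|\sin\phi\le h\|z-y\|.
\]
So $\kappa=1$ is admissible.

In both cases $\sum_na_n\Phi(e_n)=1$ and $\Phi(a)\le\|a\|\le\av{G_{11}}^{1/2}$. Lemma \ref{oneway} gives $\kappa\sqrt t\,\sigma\ge1-\av{G_{11}}^{1/2}$. Inserting this and $\|a\|^2\ge1/K$ into (\ref{bv}) proves (\ref{sharp}).

\begin{theorem}\label{thway}
For every positive definite $G_0$, every one-way schedule of duration $t>0$ satisfies
\begin{equation}
\av{G_{11}}-\frac1P\ge\frac1{1+4t}\Bigl(\min_n(G_0)_{nn}-\frac1P\Bigr).
\label{gen}
\end{equation}
If $G_0=I$, it also satisfies
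\begin{equation}
\av{G_{11}}-\frac1K\ge\frac{\bigl(1-\av{G_{11}}^{1/2}\bigr)_+^2}{\kappa^2t},
\label{sharp}
\end{equation}
with $\kappa^2=2$ in general, and $\kappa^2=1$ if all step sizes lie in $[0,N]$.
\end{theorem}

Under (\ref{generic}) no initial student is optimal, so the right side of (\ref{gen}) is positive. Even two students who take turns therefore lose the exponential convergence of Theorem \ref{thcorr}.

We now show that $\kappa^2=1$ is sharp for large $K$, using the ensemble teachers of \cite{MO} with a decreasing step size. Let $G_0=I$. At time $s$, student 1 learns from a uniformly chosen other student with $\eta=1/(s+2)$. Let $\bm T$ be the mean of the other $K-1$ students, who never move, and let $\psi=\av{|\bm J^1-\bm T|^2}/N$. As $N\to\infty$, Eq.~(\ref{rule}) gives
\[
\frac{d\psi}{ds}=-2\eta\psi+\eta^2\Bigl(\psi+\frac{K-2}{K-1}\Bigr),\qquad \psi(0)=\frac K{K-1}\le2 .
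\]
The right side is negative at $\psi=2$, so $\psi\le2$ throughout. Also $\frac d{ds}[(s+2)^2\psi]\le\psi+1$. Integrating with $\psi\le2$ gives $\psi\le4/(s+2)$. Integrating again with this bound gives $(t+2)^2\psi(t)\le t+8+4\log(1+t/2)$.

The vector $\av{\bm J^1}-\bm T$ is a positive multiple of $\bm J^1(0)-\bm T$, whose inner product with $\bm T-\bm B$ is $-N/(K-1)<0$. Since $|\bm T-\bm B|^2=N/(K-1)$, it follows that
\begin{equation}
\av{G_{11}}\le\frac1{K-1}+\frac{t+8+4\log(1+t/2)}{(t+2)^2}.
\label{anneal}
\end{equation}

Finally, put $t=\tau K$ and let $K\to\infty$. Equation (\ref{equal}) gives $\rho^*/K\to1-e^{-\tau}$. In (\ref{sharp}), the numerator tends to 1 along any sequence on which $K\av{G_{11}}$ is bounded. Together with (\ref{anneal}), this gives the comparison stated in the introduction.

\begin{theorem}\label{thlimit}
Let $G_0=I$ and $t=\tau K$ with $\tau>0$, and let $N\to\infty$ and then $K\to\infty$. The smallest ratio of the error of student 1 to the error of the optimum ensemble tends to
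\begin{equation}
\begin{cases}
1+\dfrac1{e^\tau-1}&\text{over all schedules},\\[3mm]
1+\dfrac1\tau&\text{over one-way schedules with step sizes in }[0,N].
\end{cases}
\end{equation}
Both values are attained with step sizes in $[0,1]$. Over one-way schedules with arbitrary real step sizes, the lower limit of the ratio is at least $1+1/(2\tau)$.
\end{theorem}

By the appendix, all the lower bounds of this section also hold for adaptive rules as $N\to\infty$.

\section{Conclusion}
We have found how far the mutual learning rule of Hara and Yamada can be improved by the choice of partners and step sizes. Under any schedule, the mean error matrix is bounded below by the inverse of an electrical network matrix whose log-determinant grows at unit rate. For orthogonal errors this determines the optimal learning curves in the thermodynamic limit, and for generic correlated errors it determines the optimal exponential rate. The excess error of one-way learning decays no faster than $1/t$, unless an initial student is already optimal. Moving both students on the same input is therefore necessary for fast integration of the ensemble in this model.

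Two questions remain open. For one-way learning with step sizes of both signs, we have only placed the coefficient of $1/\tau$ between $1/2$ and $1$. Also, our bounds concern updates driven by the difference of two outputs. They do not cover rules that use the two outputs separately, such as gradient learning of nonlinear perceptrons, or rules with weight decay or stored inputs.

\appendix
\section{Adaptive rules}
We show that every run of an adaptive rule is matched by some schedule, up to a vanishing error. Fix $K$, $G_0$, $\Lambda$ and $t$. Constants $c$ depend only on these. Let $\av{\cdots}_j$ denote the average over $\bm x(j)$, given the past and any randomization used by the rule. Under this average $d$ is fixed, and $g$ is a function of $\delta$.

Put $D=\av{\delta^2}_j=d^TG(j)d$ and define the effective step sizes by
\[
\bar g=\av{\delta^2g}_j/D,
\]
with $\bar g=0$ if $D=0$, in which case nothing moves. They are weighted averages of the actual step sizes. They are therefore bounded by $\Lambda$, and they are one-way or nonnegative whenever the rule is. Let $F_j$ be the map in (\ref{rec}) formed from $d$ and $\bar g$, and define $\tilde G(0)=G_0$ and $\tilde G(j+1)=F_j(\tilde G(j))$. For each run, $\tilde G(m)$ is the mean error matrix of a schedule, namely the one whose pairs and step sizes are the effective ones of that run.

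As in the variational method of Kinouchi and Caticha \cite{KC}, we condition on the quantity visible to the rule. The component of $\bm x$ orthogonal to $Zd$ has a symmetric distribution given $\delta$. Hence the conditional mean of $\xi$ given $\delta$ is $\delta\,G(j)d/D$, and $\av{\delta\,\xi g^T}_j=G(j)d\,\bar g^T$. Jensen's inequality gives $\av{\delta^2gg^T}_j\succeq D\bar g\bar g^T$. Equation (\ref{step}) now yields
\begin{equation}
\av{G(j+1)}_j\succeq F_j(G(j)).
\label{drift}
\end{equation}

Next we bound the fluctuations, writing $|\cdot|$ for the Frobenius norm of a matrix. By (\ref{step}), $|G(j+1)-G(j)|\le c|\xi|^2/N$. For inputs on the sphere, $\av{|\xi|^2}_j=\tr G(j)$ and $\av{|\xi|^4}_j\le3(\tr G(j))^2$. Thus $\av{(\tr G)^2}$ grows by a factor of at most $1+c/N$ per iteration, and stays bounded up to time $t$. The increments of the martingale
\[
\Xi_j=\sum_{i<j}\bigl(G(i+1)-\av{G(i+1)}_i\bigr)
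\]
therefore have mean square at most $c/N^2$. By Doob's inequality, $\omega=\max_{j\le m}|\Xi_j|$ satisfies $\av{\omega^2}\le c/N$.

Let $Y_j=G(j)-\tilde G(j)-\Xi_j$, so that $Y_0=0$. By (\ref{drift}) and the linearity of $F_j$,
\[
Y_{j+1}\succeq F_j(Y_j)+F_j(\Xi_j)-\Xi_j\succeq F_j(Y_j)-\frac{c\,\omega}NI.
\]
The map $F_j$ preserves order, and $F_j(I)\preceq(1+c/N)I$. So $Y_j\succeq-\beta I$ with $\beta\ge0$ implies $Y_{j+1}\succeq-[(1+c/N)\beta+c\omega/N]I$. After $m\le tN$ iterations this gives $Y_m\succeq-c\,\omega I$.

\begin{lemma}
For every adaptive rule, $G(m)\succeq\tilde G(m)-\zeta I$, where $\zeta\ge0$ and $\av{\zeta^2}\le c/N$. Consequently, the lower bounds of Theorems \ref{thone}--\ref{thway} hold for the actual errors of an adaptive rule of the corresponding type, after a correction to those errors of root mean square $O(N^{-1/2})$. The limits in Theorem \ref{thlimit} cannot be improved by adaptive rules.
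\end{lemma}

\end{document}
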